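# ON FENCHEL DUALITY FOR INFINITE SUMS AND THE CRITICAL TRANSPORTATION EXPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Fenchel duality for an arbitrary family of convex functions whose domains lie in the solution set of a surjective linear equation. We assume that the domain of the sum has interior relative to that set, and we allow a support function term in the dual when this domain is not affine. Suppose that the equation takes values in the transportation space of a metric space with cost $d^\alpha$, $0<\alpha\le1$. We prove that strong duality holds for all such problems over all metric spaces if and only if $\alpha<1/2$. Over $\ell_p$ or $L_p[0,1]$, $1\le p<\infty$, the exact range is $\alpha<\min\{p,2\}/2$. The same thresholds govern exact KKT conditions and the Kalton–Roberts theorem with values in Hölder spaces.

**Key words.** Fenchel duality, infinite sums, relative interior, transportation space, Markov type, KKT conditions.

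**AMS subject classifications.** Primary, 90C46, 90C25; Secondary, 46B85, 46M18, 90C34

## 1. Introduction

Let $f_1,\dots,f_n$ be proper lower semicontinuous convex functions on a Banach space $X$, with sum $f$. Under a relative interior condition, the Fenchel duality theorem gives
$$f^*(x^*)=\min\Big\{\sum_{i=1}^n f_i^*(x_i^*):\sum_{i=1}^n x_i^*=x^*\Big\}\qquad(x^*\in X^*),$$
whatever the geometry of $X$ (cf. [1, 21]). For $f=\sum_{i\in I}f_i$ with $I$ arbitrary, Li and Ng [13] introduced and characterized the property
$$f^*(x^*)=\min\Big\{\sum_{i\in I} f_i^*(x_i^*):{\sum_{i\in I}}^*x_i^*=x^*\Big\}\qquad(x^*\in X^*),\tag{1.1}$$
where $\sum^*$ is the unconditional weak\* sum. They proved it for certain continuous families and certain nonnegative families. Vallée and Zălinescu [19] later treated series at interior points of the domain, and Hantoute, Kruger and López [7] obtained multiplier rules for upper sums.

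The relative interior condition appears in [13, Remark 2.3] for finite families only. We ask when it suffices for infinite ones. For a closed subspace $Y$ of $X$, consider the condition
$$\operatorname{dom}f_i\subseteq x_0+Y\ \ (i\in I),\qquad \bigcup_{\lambda>0}\lambda(\operatorname{dom}f-x_0)=Y\quad\text{for some }x_0\in X.\tag{1.2}$$
Some restriction on the domains of the terms is needed even on $\mathbb R$: take $f_0$ to be the indicator of $\{0\}$ and $f_i(x)=x$ for $i\ge1$. Moreover, the indicators of $(-\infty,1/i]$ satisfy (1.2) but not (1.1). When $\operatorname{dom}f$ is not affine, the appropriate formula is therefore
$$f^*(x^*)=\min\Big\{\sum_{i\in I} f_i^*(x_i^*)+\sigma_{\operatorname{dom}f}(x_\infty^*):\ x_\infty^*+{\sum_{i\in I}}^*x_i^*=x^*\Big\}\qquad(x^*\in X^*).\tag{1.3}$$

In applications, $x_0+Y$ is the solution set of an equation $Ax=z_0$, where $A:X\to Z$ is a surjective operator. We call the Banach space $Z$ **admissible** if (1.2) implies (1.3) for every Banach space $X$, every such $A$ and every family, with $Y=\ker A$. In this case (1.1) also holds whenever $\operatorname{dom}f$ is affine.

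Section 3 shows that admissibility is an extension property for operators into $\ell_1(I)$, written $\operatorname{Ext}(Z,\ell_1(I))=0$ in homological notation. Consequently $\mathcal L_1$-spaces are admissible, by the lifting principle of Lindenstrauss [14], while $\ell_2$ and $c_0$ are not [3, 10].

We decide admissibility for the constraint spaces of transshipment problems. For a metric space $(M,d)$ and $0<\alpha\le1$, let $M^\alpha=(M,d^\alpha)$. The transportation space $\mathcal F(M^\alpha)$ is the completed space of supply and demand patterns, normed by the optimal shipping cost.

**Theorem 1.1.** *Let $0<\alpha\le1$.*

(i) *$\mathcal F(M^\alpha)$ is admissible for every metric space $M$ if and only if $\alpha<1/2$.*

(ii) *Let $1\le p<\infty$, and let $E$ be $\ell_p$ or $L_p[0,1]$. Then $\mathcal F(E^\alpha)$ is admissible if and only if $\alpha<\min\{p,2\}/2$.*

Thus over $\ell_2$ every strictly concave power cost is admissible, and the linear cost is not. More generally, we prove that $\mathcal F(M)$ is admissible whenever $M$ has Markov type greater than $2$.

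The lifting principle does not give Theorem 1.1. Indeed, let $M$ be Enflo's metric space that does not embed uniformly into Hilbert space [6]. Every $L_1(\mu)$ does so embed, and $\mathcal F(M^\alpha)$ contains $M^\alpha$ isometrically. Hence $\mathcal F(M^\alpha)$ is not even isomorphic to a subspace of an $L_1(\mu)$.

The closest earlier work concerns Lipschitz extension. Ball [2] introduced Markov type and the use of Markov chains as dual objects. Naor [16] recently solved Ball's extension problem for $L_1$-valued maps. The preprint [18] proves that $\ell_1$ has metric Markov cotype $2$, using a cubic smoothing that also appears in [5]. Those results start from a function on the points of a metric space. Here only approximately consistent increments are given, and the function has to be found. Our Lemma 4.1 adapts the stopped martingale and quartic potential of [18] to such increments. We then iterate it over all scales with a superlinear weight, which prevents the errors from accumulating. The negative results use the Kalton–Peck map [9] at the critical exponent and signed area above it.

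## 2. Preliminaries

All spaces are real, index sets are nonempty, and operators are bounded and linear. As in [13], $\Gamma(X)$ denotes the proper lower semicontinuous convex functions on $X$. The indicator and the support function of a set $D$ are $\delta_D$ and $\sigma_D$. Sums over $I$ are limits along the finite subsets of $I$, so a real-valued sum converges absolutely.

We write $x^*=\sum_i^*x_i^*$ if $\langle x^*,x\rangle=\sum_i\langle x_i^*,x\rangle$ for all $x\in X$. By uniform boundedness, such an $x^*\in X^*$ exists if and only if $\sum_i|\langle x_i^*,x\rangle|<\infty$ for all $x$. Equivalently, $x\mapsto(\langle x_i^*,x\rangle)_i$ is an operator into $\ell_1(I)$.

Let $(M,\rho)$ be a metric space with base point $o$. Let $\mathrm{Lip}_0(M)$ be the space of Lipschitz functions vanishing at $o$, normed by the Lipschitz constant. Then $\mathcal F(M)$ is the closed span in $\mathrm{Lip}_0(M)^*$ of the evaluations $[a]$, $a\in M$. We use the following standard facts [20].

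- $\mathcal F(M)^*=\mathrm{Lip}_0(M)$ and $\|[b]-[a]\|=\rho(a,b)$.
- Let $X_M$ be the space of flows $x=\sum_{a\ne b}x_{ab}e_{ab}$ with $\|x\|=\sum|x_{ab}|\rho(a,b)<\infty$. Then $A_Me_{ab}=[b]-[a]$ defines a quotient map $A_M:X_M\to\mathcal F(M)$.
- A finitely supported element of $\mathcal F(M)$ has a finitely supported preimage of the same norm.

By truncating a flow and applying the last fact, we see that finitely supported flows are dense in $\ker A_M$.

For a function $g$ on $M$, put $\nabla g(a,b)=g(b)-g(a)$. An antisymmetric map $c:M\times M\to\ell_1^N$ is called **$\kappa$-consistent** if
$$\Big\|\sum_{k=1}^m c(a_{k-1},a_k)\Big\|\le\kappa\sum_{k=1}^m\rho(a_{k-1},a_k)\quad\text{whenever }a_m=a_0.\tag{2.1}$$
Subtracting $\nabla g$ from $c$ does not affect (2.1). We say that $M$ has the **potential property** with constant $C$ if, for every $N$ and every $1$-consistent $c:M\times M\to\ell_1^N$, there is $g:M\to\ell_1^N$ with $\|c-\nabla g\|\le C\rho$ on $M\times M$.

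**Lemma 2.1.** *Let $c_i:M\times M\to\mathbb R$ $(i\in I)$. Suppose that for all finite $M'\subseteq M$ and $J\subseteq I$ there are $g_i:M'\to\mathbb R$ with $\sum_{i\in J}|c_i-\nabla g_i|\le C\rho$ on $M'\times M'$. Then there are $g_i:M\to\mathbb R$, vanishing at $o$, with $\sum_{i\in I}|c_i-\nabla g_i|\le C\rho$ on $M\times M$.*

*Proof.* Take $o\in M'$ and normalize $g_i(o)=0$. Then $|g_i(a)|\le|c_i(o,a)|+C\rho(o,a)$. In the product of these compact intervals, the finite systems define closed sets with the finite intersection property. □

Following [2], we say that $M$ has **Markov type $s$** with constant $K\ge1$ if every stationary reversible Markov chain $(\xi_k)$ on a finite subset of $M$ satisfies
$$\mathbb E\rho(\xi_0,\xi_k)^s\le Kk\,\mathbb E\rho(\xi_0,\xi_1)^s\qquad(k\ge1).\tag{2.2}$$

**Remark 2.1.** Every metric space has Markov type $1$, by the triangle inequality. For $1\le p<\infty$, the spaces $\ell_p$ and $L_p$ have Markov type $\min\{p,2\}$ [2, 17]. If $M$ has Markov type $s$, then $M^\alpha$ has Markov type $s/\alpha$.

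## 3. Strong Duality and its Characterization

Throughout this section, $\{f,f_i:i\in I\}\subseteq\Gamma(X)$ and $f=\sum_if_i$.

Suppose that $\sum_i^*x_i^*$ exists and $x\in\operatorname{dom}f$. Young's inequality $f_i^*(x_i^*)\ge\langle x_i^*,x\rangle-f_i(x)$ shows that $\sum_if_i^*(x_i^*)$ exists in $\mathbb R\cup\{+\infty\}$. It also shows that every value on the right of (1.1) or (1.3) is at least $f^*(x^*)$. Thus only attainment at points of $\operatorname{dom}f^*$ is in question.

We begin with $Y=X$. The next lemma is a discrete analogue of the Ioffe–Levin formula for integrals [8]. For continuous families, it removes both countability and the assumption $\operatorname{dom}f^*=\operatorname{Im}\partial f$ from [13, Theorem 4.2].

**Lemma 3.1.** *If (1.2) holds with $Y=X$, then (1.3) holds.*

*Proof.* Translate so that $x_0=0$, and let $x^*\in\operatorname{dom}f^*$. Since $X$ is complete, $f$ and all the $f_i$ are continuous at $0$.

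For finite $J\subseteq I$, let $r_J=\sum_{i\notin J}f_i$ on $\operatorname{dom}f$ and $r_J=+\infty$ elsewhere. In the finite sum $f=r_J+\sum_{i\in J}f_i$, all terms are proper and convex, and all but possibly $r_J$ are continuous at $0$. The classical duality theorem [21, Section 2.8] gives $x^*_{i,J}$ $(i\in J)$ with
$$f^*(x^*)=r_J^*\Big(x^*-\sum_{i\in J}x^*_{i,J}\Big)+\sum_{i\in J}f_i^*(x^*_{i,J}).$$
For $J_0\subseteq J$ and $x\in\operatorname{dom}f$, Young's inequality yields
$$f^*(x^*)\ge\Big\langle x^*-\sum_{i\in J_0}x^*_{i,J},x\Big\rangle-\sum_{i\notin J_0}f_i(x)+\sum_{i\in J_0}f_i^*(x^*_{i,J}).\tag{3.1}$$

Take $J_0=\{i\}$ and $x=0$. Then $x^*_{i,J}$ stays in a fixed sublevel set of $f_i^*$. This set is weak\* compact, because $f_i$ is continuous at $0$. By Tychonoff's theorem there is a subnet along which $x^*_{i,J}$ converges weak\* to some $x_i^*$, for every $i$. By lower semicontinuity, (3.1) holds for $(x_i^*)$ and every finite $J_0$.

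At $x=0$, this shows that the nonnegative numbers $f_i^*(x_i^*)+f_i(0)$ are summable. Hence $\sum_i|f_i^*(x_i^*)|<\infty$. If $\pm x\in\operatorname{dom}f$, then
$$|\langle x_i^*,x\rangle|\le|f_i^*(x_i^*)|+|f_i(x)|+|f_i(-x)|.$$
Therefore $\sum_i^*x_i^*$ exists. Put $x_\infty^*=x^*-\sum_i^*x_i^*$ and let $J_0$ increase to $I$ in (3.1). We obtain
$$f^*(x^*)\ge\langle x_\infty^*,x\rangle+\sum_if_i^*(x_i^*)\qquad(x\in\operatorname{dom}f),$$
as required. □

**Theorem 3.2.** *For a closed subspace $Y$ of $X$, the following statements are equivalent.*

(i) *For every $I$, each operator $Y\to\ell_1(I)$ extends to an operator $X\to\ell_1(I)$.*

(ii) *Every family satisfying (1.2) satisfies (1.3).*

(iii) *Every family with $\operatorname{dom}f=\operatorname{dom}f_i=x_0+Y$ $(i\in I)$ satisfies (1.1).*

*Proof.* We may assume that $x_0=0$.

[(i) ⇒ (ii)] Apply Lemma 3.1 in $Y$ to $x^*|_Y$, obtaining $y_i^*,y_\infty^*\in Y^*$. Extend the operator $y\mapsto(\langle y_i^*,y\rangle)_i$ to $X$, and let $x_i^*$ be the coordinates of the extension. Then $x_\infty^*=x^*-\sum_i^*x_i^*$ extends $y_\infty^*$. All the values in (1.3) depend only on restrictions to $Y$, so (1.3) follows.

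[(ii) ⇒ (iii)] If $\sigma_Y(x_\infty^*)$ is finite, then $x_\infty^*\in Y^\perp$. Adding $x_\infty^*$ to one $x_i^*$ leaves $f_i^*(x_i^*)$ unchanged.

[(iii) ⇒ (i)] Given $T:Y\to\ell_1(I)$, let $f_i(y)=(Ty)_i$ on $Y$ and $f_i=+\infty$ elsewhere. Then $f$ is linear and continuous on $Y$ and infinite elsewhere. Take a minimizer in (1.1) at some $x^*\in\operatorname{dom}f^*$. Each $f_i^*(x_i^*)$ is finite, so $x_i^*$ extends the $i$th coordinate of $T$. Since $\sum_i^*x_i^*$ exists, these functionals define an extension of $T$. □

**Remark 3.1.** Maurey's theorem [15] extends every operator from a subspace of a type $2$ space into a cotype $2$ space. Thus (i)–(iii) hold for all $Y$ when $X$ has type $2$, for example when $X=L_p$ with $2\le p<\infty$. See [4] for the study of such extension properties. Admissibility, in contrast, places no restriction on $X$.

**Theorem 3.3.** *$\mathcal F(M)$ is admissible if and only if $M$ has the potential property.*

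*Proof.* Assume the potential property with constant $C$. Let $A:X\to\mathcal F(M)$ be surjective, and put $Y=\ker A$. By the open mapping theorem, there are $\kappa>0$ and $v_{ab}=-v_{ba}\in X$ such that
$$Av_{ab}=[b]-[a],\qquad\|v_{ab}\|\le\kappa\rho(a,b).$$
Let $T:Y\to\ell_1(I)$, scaled so that $\|T\|\le1/\kappa$. Extend its coordinates separately to functionals $u_i^*\in X^*$ of norm at most $1/\kappa$, and set $c_i(a,b)=\langle u_i^*,v_{ab}\rangle$.

The sum of the $v_{ab}$ along a closed walk belongs to $Y$. Hence each finite subfamily of $(c_i)$ is $1$-consistent. Lemma 2.1 gives $g_i$ with $g_i(o)=0$ and $\sum_i|c_i-\nabla g_i|\le C\rho$. Since $|c_i|\le\rho$, each $g_i$ belongs to $\mathrm{Lip}_0(M)$.

The functionals $x_i^*=u_i^*-A^*g_i$ still extend the coordinates of $T$, and
$$\sum_i|\langle x_i^*,v_{ab}\rangle|\le C\rho(a,b).$$
Since $A_M$ is surjective, each $x\in X$ can be written as $y+\sum t_{ab}v_{ab}$, with $y\in Y$ and $\sum|t_{ab}|\rho(a,b)<\infty$. Thus $\sum_i|\langle x_i^*,x\rangle|<\infty$. So $T$ extends, and Theorem 3.2 applies.

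Conversely, let $\mathcal F(M)$ be admissible and put $Y=\ker A_M$. By Theorem 3.2, the restriction map $\mathcal L(X_M,\ell_1)\to\mathcal L(Y,\ell_1)$ is onto, and hence open. So there is $C$, independent of $N$, such that every contraction $Y\to\ell_1^N$ has an extension of norm at most $C$.

Let $c$ be $1$-consistent, and put $Ty=\sum y_{ab}c(a,b)$ for finitely supported $y\in Y$. After reversing the arcs that carry negative flow, $y$ is a nonnegative combination of cycles whose total weighted length is $\|y\|$. Thus $\|Ty\|\le\|y\|$. Extend $T$ to $Y$ by density, and then to $\widetilde T$ on $X_M$ with $\|\widetilde T\|\le C$.

With the convention $e_{aa}=0$, the map $c(a,b)-\widetilde Te_{ab}$ sums to zero along every closed walk. It therefore equals $\nabla g$ for some $g$, and $\|c-\nabla g\|\le C\rho$. □

## 4. Sufficient Conditions

### 4.1. Smoothing along a Markov chain

When $c$ is a gradient, the next lemma is the main estimate of [18]. We follow that proof. The additional point is that the construction commutes with translations, so it applies to sums of arbitrary increments.

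**Lemma 4.1.** *Let $(\xi_k)$ be a stationary Markov chain on a finite set $M$, let $c:M\times M\to\ell_1^N$, and put $S_k=\sum_{j=1}^kc(\xi_{j-1},\xi_j)$. Let $t\ge1$ and $\theta=t/(t+1)$. Let $\tau$ be independent of the chain, with $\mathbb P(\tau=k)=(1-\theta)\theta^k$ for $k\ge0$. Then there is $q:M\to\ell_1^N$ such that*
$$\mathbb E\|q(\xi_0)\|^2+t\,\mathbb E\|(c-\nabla q)(\xi_0,\xi_1)\|^2\le144\,\mathbb E\|S_\tau\|^2.\tag{4.1}$$

*Proof.* Give $U=\{1,\dots,N\}\times\mathbb R$ the product of counting measure and Lebesgue measure, and write $|\cdot|$ for the norm of $L_2(U)$. For $v\in\ell_1^N$, let $\chi_v$ be the characteristic function of $\{(i,u):u<v_i\}$. Let $\mathcal Q$ be the set of measurable $h:U\to[0,1]$ with $h-\chi_0\in L_1(U)$. With $\beta(r)=3r^2-2r^3$, define on $\mathcal Q$
$$m(h)_i=\int_{\mathbb R}\big(\beta(h(i,u))-\chi_0(i,u)\big)\,du,\qquad\Psi(h)=|h-\chi_0|^4,$$
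and $(T_vh)(i,u)=h(i,u-v_i)$. Then
$$m(\chi_v)=v,\qquad m(T_vh)=m(h)+v,\qquad\Psi(\chi_v)=\|v\|^2.\tag{4.2}$$

Let $h,h'\in\mathcal Q$, and put $e=h-\chi_0$ and $w=h'-h$. Since $|\beta'(r)|\le6\min\{r,1-r\}$ on $[0,1]$, integration along the segment from $h$ to $h'$ and the Cauchy–Schwarz inequality give
$$\|m(h')-m(h)\|\le6|e||w|+3|w|^2.$$
On the other hand,
$$R:=\Psi(h')-\Psi(h)-4|e|^2\langle e,w\rangle=2|e|^2|w|^2+\big(2\langle e,w\rangle+|w|^2\big)^2.$$
Hence $|e||w|\le\sqrt{R/2}$ and $|w|^2\le(1+\sqrt2)\sqrt R$. It follows that
$$\|m(h')-m(h)\|^2\le144R.\tag{4.3}$$

Let $P$ be the transition matrix. Let $h_a\in\mathcal Q$ be the expectation of $\chi_{S_\tau}$ for the chain started at $a$, and set $q(a)=-m(h_a)$. Conditioning on the first step gives
$$h_a=(1-\theta)\chi_0+\theta\sum_bP(a,b)\,T_{c(a,b)}h_b.$$
Define $H_k=T_{S_k}h_{\xi_k}$ if $\tau\ge k$, and $H_k=\chi_{S_\tau}$ otherwise. By the last identity, $(H_k)$ is a martingale for the filtration generated by $\xi_0,\dots,\xi_k$ and $\min\{\tau,k\}$. Each $H_k$ takes finitely many values.

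Apply (4.3) to $H_k$ and $H_{k+1}$. The term linear in $w$ has mean zero, so
$$\sum_{k<n}\mathbb E\|m(H_{k+1})-m(H_k)\|^2\le144\,\mathbb E\Psi(H_n).$$
On $\{\tau\ge n\}$, an event of probability $\theta^n$, we have $\Psi(H_n)=O(n^2)$. Thus the right side tends to $144\,\mathbb E\|S_\tau\|^2$.

By (4.2), the increment $m(H_{k+1})-m(H_k)$ equals $(c-\nabla q)(\xi_k,\xi_{k+1})$ when $\tau>k$, and it equals $q(\xi_k)$ when $\tau=k$. Since $\sum_k\mathbb P(\tau>k)=t$, stationarity and the independence of $\tau$ give (4.1). □

### 4.2. Markov type greater than two

In this subsection, $(M,\rho)$ has Markov type $s>2$ with constant $K$. Put
$$t=\max\{2^s,(576K)^{s/(s-2)}\},\qquad B=84\sqrt t,\qquad\lambda=t^{1/s}.$$
Then $2\le\lambda\le\sqrt t$. For $r>0$, define the weight
$$W_r(a,b)=r^2+r^{2-s}\rho(a,b)^s.$$
Note that $\rho^2\le W_r$.

**Lemma 4.2.** *Let $M$ be finite, and let $c$ be $1$-consistent with $\|c\|^2\le B^2W_r$. Put $r'=r/\lambda$. Then there is $q:M\to\ell_1^N$ such that, pointwise,*
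$$\|c-\nabla q\|^2\le B^2W_{r'},\qquad\|q\|\le B\sqrt t\,r'.$$

*Proof.* Let $\Phi_q(a,b)=\|(c-\nabla q)(a,b)\|^2$ for $a\ne b$, and let $\Phi_q(a,a)=\|q(a)\|^2/t$. We need $q$ with $\Phi_q\le B^2W_{r'}$ on $M\times M$.

These are finitely many convex inequalities in $q$, and the diagonal ones are coercive. By the minimax theorem, it suffices to find, for each probability $w$ on $M\times M$, some $q$ with
$$\sum w\,\Phi_q\le B^2\sum w\,W_{r'}.\tag{4.4}$$
Both $\Phi_q$ and $W_{r'}$ are symmetric, so we may take $w$ symmetric. Then $w$ is the law of $(\xi_0,\xi_1)$ for a stationary reversible chain. Since $w(a,a)\le\mathbb P(\xi_0=a)$, Lemma 4.1 gives $q$ with
$$\sum w\,\Phi_q\le\frac{144}t\,\mathbb E\|S_\tau\|^2.$$

Write $\rho_j=\rho(\xi_{j-1},\xi_j)$. Closing the walk by a step from $\xi_k$ to $\xi_0$ and using (2.1), we get
$$\|S_k\|\le\|c(\xi_0,\xi_k)\|+2\sum_{j\le k}\rho_j.$$
By the hypothesis on $c$ and (2.2),
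$$\mathbb E\|S_k\|^2\le2B^2\big(r^2+Kk\,r^{2-s}\,\mathbb E\rho_1^s\big)+8k^2\,\mathbb E\rho_1^2.$$
Now $\mathbb E\tau=t$ and $\mathbb E\tau^2\le3t^2$. Also,
$$r^2/t=t^{2/s-1}(r')^2,\qquad r^{2-s}=t^{2/s-1}(r')^{2-s}.$$
Therefore
$$\frac{144}t\,\mathbb E\|S_\tau\|^2\le\big(288Kt^{2/s-1}B^2+3456\,t\big)\,\mathbb EW_{r'}(\xi_0,\xi_1).$$
By the choice of $t$ and $B$, each term in the parentheses is at most $B^2/2$. This proves (4.4). □

**Theorem 4.3.** *If $M$ has Markov type $s>2$, then it has the potential property with constant $504\,t$. Consequently $\mathcal F(M)$ is admissible.*

*Proof.* By Lemma 2.1, we may assume that $M$ is finite. Let $c$ be $1$-consistent. Choose $r_0>\operatorname{diam}M$ with $\|c\|\le Br_0$, and put $r_j=r_0\lambda^{-j}$.

Starting from $c^{(0)}=c$, apply Lemma 4.2 repeatedly. We obtain maps $q_j$ and $1$-consistent maps $c^{(j)}=c^{(j-1)}-\nabla q_j$ such that
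$$\|c^{(j)}\|^2\le B^2W_{r_j},\qquad\|q_j\|\le B\sqrt t\,r_j.$$
Put $g=\sum_{j\ge1}q_j$. Given $a\ne b$, choose $j\ge0$ with $r_{j+1}<\rho(a,b)\le r_j$. Then $W_{r_j}(a,b)\le2r_j^2$, and
$$\|(c-\nabla g)(a,b)\|\le\sqrt2\,Br_j+2B\sqrt t\sum_{l>j}r_l\le(\sqrt2\,\lambda+4\sqrt t)\,Br_{j+1}\le504\,t\,\rho(a,b).$$
The last assertion follows from Theorem 3.3. □

## 5. Necessary Conditions

Let $Q_n=\{-1,1\}^n$ with the uniform probability. The space $L_1(Q_n)$ is isometric to $\ell_1^{2^n}$, so the potential property applies to maps into it. For $\varepsilon\in Q_n$, let $\varepsilon^k$ be $\varepsilon$ with its $k$th sign reversed.

For independent $\varepsilon,\omega\in Q_n$, put
$$\eta_k=\varepsilon_k\omega_k,\qquad S=\sum_k\eta_k,\qquad\zeta(u)=\Big(1-\frac{|u|}{2\sqrt n}\Big)_+,\qquad G_k=\eta_k\,\zeta(S-\eta_k).$$
Let $G=\sum_kG_k$. The function $G_k$ changes sign under $\varepsilon\mapsto\varepsilon^k$ and under $\varepsilon\mapsto-\varepsilon$. Moreover,
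$$|G_k|\le1,\qquad\mathbb E[SG_k]=\mathbb E[\eta_kG_k]\ge\tfrac12,\qquad|G|\le2\sqrt n.\tag{5.1}$$
The middle assertion holds because $S-\eta_k$ is independent of $\eta_k$ and $\mathbb E|S-\eta_k|\le\sqrt n$. For the last one, write
$$G=\tfrac n2\big(\zeta(S-1)-\zeta(S+1)\big)+\tfrac S2\big(\zeta(S-1)+\zeta(S+1)\big).$$
The function $\zeta$ has Lipschitz constant $1/(2\sqrt n)$, and $|u|\zeta(u)\le\sqrt n/2$. Hence $|G|\le\sqrt n+1$.

**Lemma 5.1.** *Let $M$ have the potential property with constant $C$. Let $\varphi:M\to\mathbb R^n$ and $\psi:Q_n\to M$ satisfy $\varphi\psi=\mathrm{id}$ and*
$$\|\varphi a-\varphi b\|_2\le L\rho(a,b),\qquad\rho(\psi\varepsilon,\psi\varepsilon')\le L\|\varepsilon-\varepsilon'\|_2.$$
*Then $\log n\le12CL^2$.*

*Proof.* Let $\Omega(z)_i=z_i\log(\|z\|_2/|z_i|)$ be the Kalton–Peck map. Here and below, a term with a zero factor is interpreted as zero. For $u,v>0$ we have $uv|\log(u/v)|\le(u^2+v^2)/e$. Thus, if $\|y\|_2=1$,
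$$\Big|\langle\Omega(z),y\rangle-\sum_iz_iy_i\log(1/|y_i|)\Big|\le\|z\|_2.$$
The subtracted sum is linear in $z$. Hence $\|\sum_k\Omega(z_k)\|_2\le\sum_k\|z_k\|_2$ whenever $\sum_kz_k=0$. It follows that
$$c(a,b)(\omega)=\langle\Omega(\varphi b-\varphi a),\omega\rangle$$
defines an $L$-consistent map into $L_1(Q_n)$.

Take $g$ with $\|c-\nabla g\|\le CL\rho$, and put $h=g\circ\psi$ and $D=CL^2$. Since $\Omega(\pm2e_k)=0$ and $\Omega(2\varepsilon)=(\log n)\varepsilon$, for every $\varepsilon$ we have
$$\|h(\varepsilon)-h(\varepsilon^k)\|\le2D,\qquad\|h(\varepsilon)-h(-\varepsilon)-S\log n\|\le2D\sqrt n.$$
Taking expectations in both $\varepsilon$ and $\omega$, the symmetries of $G_k$ give
$$\mathbb E\big[(h(\varepsilon)-h(-\varepsilon))G\big]=2\,\mathbb E[h(\varepsilon)G]=\sum_k\mathbb E\big[(h(\varepsilon)-h(\varepsilon^k))G_k\big]\le2Dn.$$
By (5.1), we conclude that $\frac n2\log n\le\mathbb E[SG]\log n\le2Dn+4Dn$. □

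**Lemma 5.2.** *Let $M$ have the potential property with constant $C$. Let $\varphi:M\to[-1,1]^{2n}$ and $\psi:Q_{2n}\to M$ satisfy $\varphi\psi=\mathrm{id}$ and*
$$\|\varphi a-\varphi b\|_1\le\Lambda\rho(a,b),\qquad\rho(\psi\varepsilon,\psi\varepsilon^k)\le L\quad\text{for all }\varepsilon,k.$$
*Then $\sqrt n\le8CL\Lambda$.*

*Proof.* Split vectors of $\mathbb R^{2n}$ into halves, $u=(u',u'')$. Define an antisymmetric map into $L_1(Q_{2n})$ by
$$\gamma(u,v)(\omega)=\tfrac12\langle u'+v',\omega'\rangle\,\langle v''-u'',\omega''\rangle.$$
Along a closed polygon in $[-1,1]^{2n}$, the sum of $\gamma$ is $\sum_{j,k}m_{jk}\omega_j'\omega_k''$, where
$$m_{jk}=\oint u_j'\,du_k''=-\oint u_k''\,du_j'.$$
Let $V_j'$ and $V_k''$ be the total variations of the coordinates along the polygon. The two expressions for $m_{jk}$ give $m_{jk}^2\le V_j'V_k''$. So the $L_2$ norm of the sum is at most $(\sum_jV_j'\sum_kV_k'')^{1/2}$, which is at most the $\ell_1$ length of the polygon. Hence $c(a,b)=\gamma(\varphi a,\varphi b)$ is $\Lambda$-consistent.

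Take $g$ with $\|c-\nabla g\|\le C\Lambda\rho$. The map $R=\gamma-\nabla(g\circ\psi)$ has norm at most $D=CL\Lambda$ on each edge of $Q_{2n}$. For $j$ in the first half and $k$ in the second half, direct calculation gives
$$R(\varepsilon,\varepsilon^j)+R(\varepsilon^j,\varepsilon^{jk})+R(\varepsilon^{jk},\varepsilon^k)+R(\varepsilon^k,\varepsilon)=4\eta_j\eta_k.\tag{5.2}$$

Let $G_j'$ and $G_k''$ be the functions in (5.1) for the two halves, with sums $G'$ and $G''$. Multiply (5.2) by $G_j'G_k''$, take expectations, and sum over $j$ and $k$. By independence, the right side is at least $n^2$. After changes of sign in $\varepsilon$, the left side becomes
$$2\sum_j\mathbb E\big[R(\varepsilon,\varepsilon^j)G_j'G''\big]-2\sum_k\mathbb E\big[R(\varepsilon,\varepsilon^k)G'G_k''\big].$$
By (5.1), this is at most $8Dn^{3/2}$. □

*Proof of Theorem 1.1.* Both sufficiency assertions follow from Remark 2.1 and Theorem 4.3. Necessity in (i) follows from the case $p=1$ of (ii). By Theorem 3.3, it remains to show that $E^\alpha$ fails the potential property when $\alpha\ge\min\{p,2\}/2$.

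Let $p\le2$. The space $E$ contains $\ell_p^m$ isometrically as the range of a contractive projection. Let $\psi$ be the inclusion of $Q_m$. Let $\varphi$ be the projection followed by truncation of each coordinate to $[-1,1]$.

If $\alpha=p/2$, take $m=n$. Then
$$\|\varphi a-\varphi b\|_2^2\le2^{2-p}\rho(a,b)^2,\qquad\rho(\psi\varepsilon,\psi\varepsilon')\le\|\varepsilon-\varepsilon'\|_2.$$
Lemma 5.1, with $n$ large, excludes the potential property.

If $\alpha>p/2$, take $m=2n$. Then
$$\|\varphi a-\varphi b\|_1\le\min\{4n,(2n)^{1-1/p}\|a-b\|\}\le4n^{1-\alpha/p}\rho(a,b),$$
and the edges of the cube have $\rho$-length at most $2$. Since $1-\alpha/p<1/2$, Lemma 5.2 excludes the potential property.

Finally, let $p>2$, so that $\alpha=1$. By Khintchine's inequality, $E$ contains uniformly complemented, uniformly isomorphic copies of $\ell_2^n$. Lemma 5.1 applies with linear $\varphi$ and $\psi$. □

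**Remark 5.1.** Theorem 1.1(i) covers $c_0$ and $\ell_\infty$ for $\alpha<1/2$. We do not determine whether their transportation spaces are admissible for $1/2\le\alpha<1$.

## 6. Application to the KKT Theory and to Set Functions

Let $A:X\to Z$ be a surjective operator, let $z_0\in Z$, and let $f_i:X\to\mathbb R$ be continuous and convex. Consider the program
$$\min\ \sum_{i\in I}f_i(x)\quad\text{s.t.}\quad Ax=z_0.\tag{6.1}$$
We assume that the objective is real-valued and continuous on the feasible set $F$. It may diverge elsewhere, so subgradients of the $f_i$ need not be summable. Each term therefore receives its own multiplier.

**Theorem 6.1.** *Suppose that $Z$ is admissible. A point $\bar x\in F$ solves (6.1) if and only if there are $x_i^*\in\partial f_i(\bar x)$ and $g_i\in Z^*$ such that*
$${\sum_{i\in I}}^*(x_i^*+A^*g_i)=0.\tag{6.2}$$
*If $Z$ is not admissible, then some program (6.1) with linear terms has a solution at which (6.2) fails for every choice of multipliers.*

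For $Z=\mathcal F(M^\alpha)$, the multipliers are $\alpha$-Hölder functions on $M$. Theorem 1.1 gives the exact exponents for which they always exist.

*Proof.* If (6.2) holds, sum the subgradient inequalities on $F$ to see that $\bar x$ is optimal.

Conversely, let $\bar x$ be optimal. Apply Theorem 3.2(iii) to $h_i=f_i+\delta_F$ at $x^*=0$. We obtain $u_i^*$ with $\sum_i^*u_i^*=0$ and
$$\sum_i\big(h_i^*(u_i^*)+h_i(\bar x)-\langle u_i^*,\bar x\rangle\big)=0.$$
Every term is nonnegative, and hence zero. Thus $u_i^*\in\partial h_i(\bar x)=\partial f_i(\bar x)+A^*Z^*$.

If $Z$ is not admissible, Theorem 3.2 gives a surjection $A:X\to Z$ and an operator $T:\ker A\to\ell_1(I)$ with no extension. Let $f_i\in X^*$ extend its $i$th coordinate. Add one more term that extends $y\mapsto-\sum_i(Ty)_i$, and take $z_0=0$. Every feasible point is optimal. If (6.2) held, the functionals $f_i+A^*g_i$ $(i\in I)$ would define an extension of $T$. □

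Let $\nu$ be a real function on an algebra of sets such that $|\nu(J\cup J')-\nu(J)-\nu(J')|\le1$ for disjoint $J,J'$. Kalton and Roberts [11] proved that $\nu$ is uniformly within $45$ of an additive function. Following Kochanek [12], a Banach space has the **SVM property** if the same holds, with some finite constant, for functions with values in that space. Kochanek related this property to the vanishing of $\operatorname{Ext}(\cdot,\ell_1)$; for Lipschitz spaces we give a direct argument.

**Corollary 6.2.** *$\mathrm{Lip}_0(M)$ has the SVM property if and only if $M$ has the potential property. In particular, let $0<\alpha\le1$. Then $\mathrm{Lip}_0(M^\alpha)$ has the SVM property for every $M$ exactly when $\alpha<1/2$. For $E=\ell_p$ or $L_p[0,1]$ with $1\le p<\infty$, the space $\mathrm{Lip}_0(E^\alpha)$ has it exactly when $\alpha<\min\{p,2\}/2$.*

*Proof.* Assume the potential property with constant $C$. By weak\* compactness (cf. [12, Proposition 2.2]), it suffices to treat $\nu:2^{\{1,\dots,N\}}\to\mathrm{Lip}_0(M)$ with additivity defect at most $1$. The scalar theorem, applied at each pair of points, gives an antisymmetric $c=(c_i)$ with
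$$\Big|\sum_{i\in J}c_i-\nabla\nu(J)\Big|\le45\rho\quad\text{for all }J.$$
Since $\|v\|_1\le2\max_J|\sum_{i\in J}v_i|$, the map $c$ is $90$-consistent. Take $g$ with $g(o)=0$ and $\|c-\nabla g\|\le90C\rho$. Then the additive function $J\mapsto\sum_{i\in J}g_i$ is within $45+90C$ of $\nu$.

Conversely, assume the SVM property with constant $C$, and let $c$ be $1$-consistent. Each $c_J=\sum_{i\in J}c_i$ is scalar and $1$-consistent. Let $\nu(J)(a)$ be the infimum of the sums of $c_J+\rho$ along walks from $o$ to $a$. By (2.1), this is finite and vanishes at $o$, and $|c_J-\nabla\nu(J)|\le\rho$.

The function $\nu'(J)=\nu(J)-\sum_{i\in J}\nu(\{i\})$ takes values in $\mathrm{Lip}_0(M)$ and has additivity defect at most $3$. Choose an additive $\mu$ within $3C$ of $\nu'$, and put $g_i=\nu(\{i\})+\mu(\{i\})$. Then $|\sum_{i\in J}(c_i-\nabla g_i)|\le(1+3C)\rho$ for every $J$. Hence $\|c-\nabla g\|\le2(1+3C)\rho$.

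The remaining assertions follow from Theorems 1.1 and 3.3. □
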